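\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{An elementary proof of the shallow water limit for a\\
linearized water waves system in a rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear gravity waves in a rectangular tank, driven from one
side by a horizontal acceleration which is uniform in depth and locally
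square integrable in time. For initial data in $W^{1,2}\times L^2$, P.~Su
showed that the water level and its time derivative converge, in the
shallow water limit, to those given by the wave equation with Neumann
boundary control. The convergence is in $W^{1/2,2}\times L^2$, uniformly on
bounded time intervals. We give a short proof of this theorem under the
same hypotheses. Each cosine mode is a forced oscillator whose forcing
coefficient is at most a fixed multiple of the gap between its frequency
and the preceding one. By Plancherel's theorem the high modes are then
uniformly small, so the limit can be taken mode by mode.
\end{abstract}

\end{frontmatter}

\section{Introduction and main results}\label{intro}

This note concerns small-amplitude water waves generated by a wave maker in
a tank of length $\pi L$ and depth $h_0$, when the shallowness parameter
$\mu=h_0^2/L^2$ tends to zero. For horizontally unbounded fluids, shallow
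water models are justified in Lannes' book \cite{Lannes}; see also Paulsen
\cite{Paulsen} for linear waves over a step. For the tank with a wave
maker, the limit is the main result of Su \cite{Su}. Our purpose is to give
a simpler proof of that result.

We first recall the problem. In dimensionless variables the fluid occupies
$\Omega=(0,\pi)\times(-1,0)$. Put
$\nabla_\mu=(\sqrt\mu\,\partial_x,\partial_y)$ and
$\Delta_\mu=\mu\partial_x^2+\partial_y^2$. The velocity potential
$\phi_\mu$ and the water level $\zeta_\mu$ satisfy
\begin{equation}\label{ww}
\left\{\begin{aligned}
&\Delta_\mu\phi_\mu=0\quad\text{in }\Omega,\\
&\partial_t\zeta_\mu=\tfrac1\mu\,\partial_y\phi_\mu,\qquad
 \partial_t\phi_\mu=-\zeta_\mu\quad\text{on }y=0,\\
&\partial_x\phi_\mu(t,0,y)=-v(t),\qquad
 \partial_x\phi_\mu(t,\pi,y)=\partial_y\phi_\mu(t,x,-1)=0.
\end{aligned}\right.
\end{equation}
As in \cite{Su}, the velocity $v$ does not depend on $y$, the input is the
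acceleration $u=\dot v$, and the initial conditions are
\begin{equation}\label{init}
\zeta_\mu(0)=\zeta_0,\qquad \dot\zeta_\mu(0)=\zeta_1,
\end{equation}
where a dot denotes a time derivative. The limit problem is
\begin{equation}\label{wave}
\left\{\begin{aligned}
&\partial_t^2\zeta=\partial_x^2\zeta\qquad(t>0,\ 0<x<\pi),\\
&\partial_x\zeta(t,0)=u(t),\qquad\partial_x\zeta(t,\pi)=0,\\
&\zeta(0)=\zeta_0,\qquad\dot\zeta(0)=\zeta_1.
\end{aligned}\right.
\end{equation}
The control theory of systems like \eqref{ww} goes back to Reid and Russell
\cite{RR} and Mottelet \cite{Mottelet}. The operator formulation used in
\cite{Su} is that of Su, Tucsnak and Weiss \cite{STW}. We recall it, along
with the notions of solution, in Section~\ref{modes}.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,\pi]$
and use the orthonormal basis
\[
\varphi_0=1/\sqrt\pi,\qquad \varphi_k(x)=\sqrt{2/\pi}\,\cos kx\quad(k\geq1).
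\]
For $0\leq s\leq1$, the Sobolev space $W^{s,2}[0,\pi]$ is described by the
standard equivalence of norms
\begin{equation}\label{norm}
\|\eta\|_{W^{s,2}}^2\asymp|\langle\eta,\varphi_0\rangle|^2
+\sum_{k\geq1}k^{2s}|\langle\eta,\varphi_k\rangle|^2,
\end{equation}
which is Parseval's identity for $s=0,1$ and follows by interpolation in
between.

The result to be proved is the following.

\begin{theorem}[{Su \cite[Theorem 1.1]{Su}}]\label{main}
Let $u\in L^2_{\rm loc}[0,\infty)$, $\zeta_0\in W^{1,2}[0,\pi]$ and
$\zeta_1\in L^2[0,\pi]$. Let
\begin{align*}
\zeta_\mu&\in C([0,\infty);W^{\frac12,2}[0,\pi])\cap C^1([0,\infty);L^2[0,\pi]),\\
\zeta&\in C([0,\infty);W^{1,2}[0,\pi])\cap C^1([0,\infty);L^2[0,\pi])
\end{align*}
be, respectively, the solution of the free surface equations of
\eqref{ww} with the data \eqref{init}, and the weak solution of
\eqref{wave}. Then, for every $\tau>0$,
\[
\lim_{\mu\to0}\ \sup_{t\in[0,\tau]}
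\Big(\|\zeta_\mu(t)-\zeta(t)\|_{W^{\frac12,2}[0,\pi]}
+\|\dot\zeta_\mu(t)-\dot\zeta(t)\|_{L^2[0,\pi]}\Big)=0.
\]
\end{theorem}

The only earlier proof that we know is the one in \cite{Su}. It shows that
the rescaled control operators converge to a multiple of a Dirac mass, and
derives two resolvent limits from estimates of single and double series.
It then applies the Trotter--Kato theorem to a scattering semigroup, which
acts on states and inputs together. Further estimates deal with the initial
data and with the return to the original unknowns.

We use none of these steps. Each Fourier coefficient of $\zeta_\mu$ is
explicit and continuous in $\mu$ up to $\mu=0$, so the only issue is to
bound the tail of the series uniformly in $\mu$. This needs an argument,
because the frequencies of \eqref{ww} have no uniform gap. The key
observation is that the wave maker acts weakly wherever the frequencies
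crowd together. The contribution of the input to the tail is therefore
bounded by a Riemann sum for the tail of a Plancherel integral.

To compare the sum with the integral we borrow the device of Gallagher's
proof of the large sieve inequality \cite{Gallagher} (see also
\cite{Montgomery}), which we reproduce in full. Weighting by local gaps is
familiar from Montgomery and Vaughan \cite{MV}, and related inequalities of
Ingham type are a common tool in control theory; see \cite{ABH} for water
waves. The separation of variables is classical, and our complex amplitudes
are the modal form of the change of variables in \cite[Section 3]{Su}. Our
contribution is to notice that the gap estimate \eqref{gap} makes these
tools sufficient for Theorem~\ref{main}.

Section~\ref{modes} reduces both systems to scalar equations.
Section~\ref{estimate} contains the one estimate that we need, and
Section~\ref{proof} proves the theorem.

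\section{Modal form of the governing equations}\label{modes}

In this section we find the equations satisfied by the Fourier coefficients
of $\zeta_\mu$ and $\zeta$. For $\mu\in[0,1]$ and integers $k\geq0$, define
the phase speeds and the frequencies by
\begin{equation}\label{freq}
c_{\mu,k}=\left(\frac{\tanh(\sqrt\mu\,k)}{\sqrt\mu\,k}\right)^{1/2},
\qquad \omega_{\mu,k}=k\,c_{\mu,k},
\end{equation}
with $c_{\mu,k}=1$ when $\mu k=0$. Then $0<c_{\mu,k}\leq1$, and $c_{\mu,k}$
is continuous in $\mu\in[0,1]$.

Let $\mu>0$. Given $\eta\in W^{1,2}[0,\pi]$ and a constant $v$, let
$f\in W^{1,2}(\Omega)$ be the weak solution of $\Delta_\mu f=0$ with
\[
f(x,0)=\eta(x),\qquad\partial_xf(0,y)=-v,\qquad
\partial_xf(\pi,y)=\partial_yf(x,-1)=0.
\]
The Dirichlet to Neumann map $A_\mu$ and the Neumann to Neumann map $B_\mu$
are defined by $\partial_yf(\cdot,0)=A_\mu\eta+B_\mu v$. This trace is
taken in the usual sense of Green's formula: for real
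$\Psi\in W^{1,2}(\Omega)$,
\begin{equation}\label{green}
\langle A_\mu\eta+B_\mu v,\Psi(\cdot,0)\rangle
=\int_\Omega\nabla_\mu f\cdot\nabla_\mu\Psi\dd x\dd y
-\mu v\int_{-1}^0\Psi(0,y)\dd y .
\end{equation}
Eliminating $\phi_\mu(t,\cdot,0)$ from the second line of \eqref{ww} gives
\begin{equation}\label{second}
\ddot\zeta_\mu+\tfrac1\mu A_\mu\zeta_\mu=\tfrac1\mu B_\mu u .
\end{equation}
As in \cite{Su}, the function $\zeta_\mu$ of Theorem~\ref{main} is the weak
(equivalently, mild) solution of \eqref{second} and \eqref{init}. The weak
solution of \eqref{wave} is defined by $\zeta(0)=\zeta_0$ and
\begin{equation}\label{weak}
\langle\dot\zeta(t)-\zeta_1,\psi\rangle
=-\int_0^t\big(\langle\partial_x\zeta(s),\psi'\rangle+u(s)\psi(0)\big)\dd s
\end{equation}
for all $t\geq0$ and all real $\psi\in W^{1,2}[0,\pi]$.

To treat the two problems together, we set
\[
z_{\mu,k}=\langle\zeta_\mu,\varphi_k\rangle\quad(\mu>0),\qquad
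z_{0,k}=\langle\zeta,\varphi_k\rangle,
\]
and we write $a_k=\langle\zeta_0,\varphi_k\rangle$,
$b_k=\langle\zeta_1,\varphi_k\rangle$.

\begin{proposition}\label{odeprop}
For all $\mu\in[0,1]$ and $k\geq0$, the function $\dot z_{\mu,k}$ is
locally absolutely continuous and
\begin{equation}\label{ode}
\ddot z_{\mu,k}+\omega_{\mu,k}^2z_{\mu,k}=-\varphi_k(0)\,c_{\mu,k}^2\,u,
\qquad z_{\mu,k}(0)=a_k,\quad\dot z_{\mu,k}(0)=b_k .
\end{equation}
\end{proposition}

\begin{proof}
For $\mu=0$, take $\psi=\varphi_k$ in \eqref{weak} and integrate by parts
in $x$. For $\mu>0$, take
\[
\Psi(x,y)=\varphi_k(x)\,\frac{\cosh(\sqrt\mu\,k(y+1))}{\cosh(\sqrt\mu\,k)}
\]
in \eqref{green}. This smooth function satisfies $\Delta_\mu\Psi=0$, and
its normal derivative vanishes on the walls and on the bottom. On the top,
$\Psi=\varphi_k$ and $\partial_y\Psi=\mu\omega_{\mu,k}^2\varphi_k$. An
integration by parts shows that the first integral in \eqref{green} is
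$\mu\omega_{\mu,k}^2\langle\eta,\varphi_k\rangle$, while the second is
$\varphi_k(0)c_{\mu,k}^2$. Thus
\begin{equation}\label{coef}
\tfrac1\mu\langle A_\mu\eta,\varphi_k\rangle
=\omega_{\mu,k}^2\langle\eta,\varphi_k\rangle,\qquad
\tfrac1\mu\langle B_\mu v,\varphi_k\rangle=-\varphi_k(0)\,c_{\mu,k}^2\,v .
\end{equation}
In particular $A_\mu$ is diagonal, and testing \eqref{second} against
$\varphi_k$ gives \eqref{ode}.
\end{proof}

\begin{remark}
In the proof of \cite[Lemma 4.2]{Su}, the factor $c_{\mu,k}^2$ of
\eqref{coef} appears as the series
$\sum_{l\geq1}2/\big((l-\frac12)^2\pi^2+\mu k^2\big)$. The two expressions
agree, by the partial fraction expansion of $(\tanh r)/r$.
\end{remark}

\section{A uniform estimate}\label{estimate}

We now show that the gap below $\omega_{\mu,k}$ is at least $c_{\mu,k}/2$,
and use this to bound sums over the frequencies by integrals.

Let $\mu\in[0,1]$ and $k\geq1$. The quotient $\omega_{\mu,k}^2/k$ equals
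$\tanh(\sqrt\mu\,k)/\sqrt\mu$, or $k$ if $\mu=0$, so it increases with $k$.
At $k=1$ it is at least $\tanh1>\frac12$, by the concavity of $\tanh$ on
$[0,1]$. Hence
\begin{equation}\label{lower}
\omega_{\mu,k}^2\geq k/2 .
\end{equation}
The same monotonicity, with $\omega_{\mu,0}=0$ for the case $k=1$, gives
\[
\omega_{\mu,k-1}^2\leq\Big(1-\frac1k\Big)\omega_{\mu,k}^2
\leq\Big(1-\frac1{2k}\Big)^2\omega_{\mu,k}^2 .
\]
Taking square roots, we obtain
\begin{equation}\label{gap}
\omega_{\mu,k}-\omega_{\mu,k-1}\geq c_{\mu,k}/2 .
\end{equation}

\begin{lemma}\label{sieve}
For every $F\in C^1(\R;\mathbb C)$, $\mu\in[0,1]$ and integer $N\geq0$,
\[
\sum_{k>N}c_{\mu,k}\,|F(\omega_{\mu,k})|^2
\leq3\int_{\sqrt{N/2}}^\infty\big(|F|^2+|F'|^2\big)\dd\xi .
\]
\end{lemma}

\begin{proof}
By \eqref{lower} and \eqref{gap}, the intervals
$I_k=(\omega_{\mu,k}-c_{\mu,k}/2,\ \omega_{\mu,k})$ with $k>N$ are disjoint
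and lie in $[\sqrt{N/2},\infty)$. Since
$\big|(|F|^2)'\big|\leq|F|^2+|F'|^2$, we have
\[
|F(\omega_{\mu,k})|^2\leq|F(\xi)|^2+\int_{I_k}\big(|F|^2+|F'|^2\big)
\qquad(\xi\in I_k).
\]
Integrating over $I_k$, whose length is $c_{\mu,k}/2\leq\frac12$, yields
\[
\frac{c_{\mu,k}}2\,|F(\omega_{\mu,k})|^2
\leq\frac32\int_{I_k}\big(|F|^2+|F'|^2\big).
\]
It remains to sum over $k>N$.
\end{proof}

\section{Proof of the main result}\label{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By linearity we may assume that $u$, $\zeta_0$ and $\zeta_1$ are real. Fix
$\tau>0$. For $k=0$ the problem \eqref{ode} does not depend on $\mu$, so
$z_{\mu,0}=z_{0,0}$. In view of \eqref{norm}, we must show that
\begin{equation}\label{goal}
E_\mu(t):=\sum_{k\geq1}\Big(k\,|z_{\mu,k}(t)-z_{0,k}(t)|^2
+|\dot z_{\mu,k}(t)-\dot z_{0,k}(t)|^2\Big)
\end{equation}
tends to zero as $\mu\to0$, uniformly on $[0,\tau]$.

\medskip
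{\bf Step 1}: {\em Each mode converges.}
For $k\geq1$ put
\[
w_{\mu,k}=\dot z_{\mu,k}+\ii\,\omega_{\mu,k}z_{\mu,k},\qquad
U_t(\xi)=\int_0^t\ee^{-\ii\xi s}u(s)\dd s .
\]
Equation \eqref{ode} reads
$\dot w_{\mu,k}=\ii\,\omega_{\mu,k}w_{\mu,k}-\sqrt{2/\pi}\,c_{\mu,k}^2u$,
so that
\begin{equation}\label{formula}
w_{\mu,k}(t)=\ee^{\ii\omega_{\mu,k}t}\Big(b_k+\ii\,\omega_{\mu,k}a_k
-\sqrt{2/\pi}\;c_{\mu,k}^2\,U_t(\omega_{\mu,k})\Big).
\end{equation}
Therefore $\dot z_{\mu,k}=\Re w_{\mu,k}$ and
$z_{\mu,k}=\Im w_{\mu,k}/\omega_{\mu,k}$ are continuous functions of
$(\mu,t)$ on the compact set $[0,1]\times[0,\tau]$. By uniform continuity,
each term of \eqref{goal} tends to zero as $\mu\to0$, uniformly on
$[0,\tau]$.

\medskip
{\bf Step 2}: {\em The tails are uniformly small.}
The smooth functions $U_t$ and $U_t'=\partial_\xi U_t$ are the Fourier
transforms of $u(s)\mathbf 1_{[0,t]}(s)$ and
$-\ii s\,u(s)\mathbf 1_{[0,t]}(s)$. By Plancherel's theorem,
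\begin{equation}\label{planch}
\|U_t-U_r\|_{W^{1,2}(\R)}^2=2\pi\int_r^t(1+s^2)\,|u(s)|^2\dd s
\qquad(0\leq r\leq t).
\end{equation}
As $U_0=0$, it follows that $t\mapsto U_t$ is a continuous map into
$W^{1,2}(\R)$. Hence the functions
\[
g_N(t)=\int_{\sqrt{N/2}}^\infty\big(|U_t|^2+|U_t'|^2\big)\dd\xi
\]
are continuous, and they decrease pointwise to zero as $N\to\infty$. By
Dini's theorem they tend to zero uniformly on $[0,\tau]$. Since
$\zeta_0\in W^{1,2}$ and $\zeta_1\in L^2$, the numbers
\[
\varepsilon_N=2\sum_{k>N}\big(b_k^2+k^2a_k^2\big)+4\max_{[0,\tau]}g_N,
\]
which do not depend on $\mu$, also tend to zero.

From \eqref{formula} we have
\begin{equation}\label{wbound}
|w_{\mu,k}(t)|^2\leq2\big(b_k^2+\omega_{\mu,k}^2a_k^2\big)
+\frac4\pi\,c_{\mu,k}^4\,|U_t(\omega_{\mu,k})|^2 .
\end{equation}
We sum over $k>N$, using $\omega_{\mu,k}\leq k$,
$c_{\mu,k}^4\leq c_{\mu,k}$ and Lemma~\ref{sieve} with $F=U_t$. This gives
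$\sum_{k>N}|w_{\mu,k}(t)|^2\leq\varepsilon_N$. By \eqref{lower}, for all
$\mu\in[0,1]$ and $t\in[0,\tau]$,
\begin{equation}\label{tail}
\sum_{k>N}\Big(k\,|z_{\mu,k}(t)|^2+|\dot z_{\mu,k}(t)|^2\Big)
\leq2\sum_{k>N}|w_{\mu,k}(t)|^2\leq2\varepsilon_N .
\end{equation}

\medskip
{\bf Step 3}: {\em Passage to the limit.}
Applying \eqref{tail} at $\mu$ and at $0$, we see that the terms with $k>N$
contribute at most $8\varepsilon_N$ to \eqref{goal}. The first $N$ terms
tend to zero uniformly, by Step~1. Thus
\[
\limsup_{\mu\to0}\ \sup_{t\in[0,\tau]}E_\mu(t)\leq8\varepsilon_N
\]
for every $N$. Letting $N\to\infty$ completes the proof.
\end{proof}

The next two remarks are by-products and are not needed for the theorem.

\begin{remark}
If in addition $\zeta_1\in W^{\frac12,2}[0,\pi]$, then $\zeta_\mu\to\zeta$
in $C([0,\tau];W^{1,2}[0,\pi])$, with no further assumption on $u$. Indeed,
$k|z_{\mu,k}|\leq|w_{\mu,k}|/c_{\mu,k}$, and $c_{\mu,k}^{-2}\leq2k$ by
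\eqref{lower}. For real data, \eqref{wbound} therefore gives
\[
k^2|z_{\mu,k}(t)|^2\leq4k\,b_k^2+2k^2a_k^2
+\frac4\pi\,c_{\mu,k}\,|U_t(\omega_{\mu,k})|^2 .
\]
The three steps now apply with the weight $k^2$ in place of $k$ in
\eqref{goal}.
\end{remark}

\begin{remark}
For zero initial data, \eqref{formula}, \eqref{planch} and
Lemma~\ref{sieve} with $N=0$ bound $\sum_{k\geq1}|w_{\mu,k}(t)|^2$ by
$12(1+t^2)\|u\|_{L^2[0,t]}^2$. Adding
$|\dot z_{\mu,0}(t)|^2\leq\frac t\pi\|u\|_{L^2[0,t]}^2$, we find that for
$0<\mu\leq1$
\[
\|\dot\zeta_\mu(t)\|_{L^2}^2
+\big\|(\tfrac1\mu A_\mu)^{1/2}\zeta_\mu(t)\big\|_{L^2}^2
\leq13\,(1+t^2)\,\|u\|_{L^2[0,t]}^2 .
\]
In other words, the control operators are admissible uniformly in $\mu$.
The semigroup approach needs such a bound too, since the Trotter--Kato
theorem \cite[Chapter 3]{Pazy} assumes that the semigroups are bounded by
$M\ee^{\omega t}$ with both $M$ and $\omega$ independent of $\mu$. The
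uniformity of $M$ is left implicit in the arXiv version of \cite{Su}, and
the inequality above supplies it.
\end{remark}

\section{Conclusion}

We have proved Su's shallow water limit, for the same data and inputs and
in the same norms, from the explicit solution of a forced oscillator and
one comparison of a sum with an integral. The proof rests on two features
of the model: $\omega_{\mu,k}^2/k$ increases with $k$, and the coefficient
of the input in the $k$-th mode is bounded by the phase speed of that mode.
Both were obtained by separation of variables, so the argument as given is
specific to the rectangle.

\end{document}
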